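\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\Kv}{K_{\rm vco}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{The Gardner problem and differential transcendence of the lock-in frequency for second-order type 2 phase-locked loops with analytic phase detectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The lock-in frequency of a second-order type 2 PLL is known in closed form when the phase detector characteristic is piecewise linear. We consider the sinusoidal characteristic and, more generally, any odd real-analytic characteristic with exactly two zeros per period, both simple. We prove that the lock-in frequency and the conservative lock-in frequency satisfy no algebraic differential equation as functions of the damping. Hence the Gardner problem for these loops cannot be solved by a finite formula built from elementary functions, differentially algebraic special functions, antiderivatives in one variable and simple roots of equations.
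\end{abstract}

\section{Introduction}

A phase-locked loop (PLL) steers a voltage-controlled oscillator (VCO) so that its phase follows the phase of a reference signal \cite{Viterbi,Gardner,Best}. After a large jump of the reference frequency, the loop loses one or more cycles before it locks again. F.~Gardner introduced the lock-in range to describe the frequencies for which this does not happen, and the problem of defining and finding this range bears his name. A rigorous definition was given in \cite{Leonov2015}.

Exact formulae have been obtained for piecewise-linear characteristics of the phase detector (PD). Huque and Stensby \cite{Huque2011} treated the underdamped second-order type 2 loop with the triangular characteristic. Kuznetsov et al.\ \cite{Source} covered all dampings and a one-parameter family of piecewise-linear characteristics. In their solution the lock-in frequency is an elementary function of the parameters, and the conservative lock-in frequency is expressed through a root of an elementary equation. A loop with a lead-lag filter was treated in \cite{Blagov}.

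The classical PLL, however, has a sinusoidal characteristic. For it the literature offers an empirical rule \cite{Gardner}, analytical approximations \cite{Huque2013,Aleksandrov} and numerical diagrams \cite{Kuznetsov2017}. It is natural to ask whether a formula like those of \cite{Source} exists for this loop, or at least for some analytic characteristic. Non-integrability of the model would not decide the question. The lock-in frequency is a single number attached to a single trajectory, and it could depend simply on the parameters even if the trajectories do not depend simply on time.

We show that the answer is negative for every odd real-analytic characteristic with exactly two zeros per period, both simple. Both lock-in frequencies are differentially transcendental functions of the damping, which is the property that H\"older \cite{Holder} established for the gamma function. We also obtain a converse to \cite{Source}: among the admissible characteristics (Section~\ref{sec:model}) made of two polynomial arcs per period, only the piecewise-linear ones have closed formulae for both frequencies. Finally, the result on the lock-in frequency is carried over to lead-lag filters in a region of high gains.

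\section{Mathematical Model and Stability Analysis}\label{sec:model}

Let $\theta$ be the phase error, $v(\theta)$ the PD characteristic, $\Kv>0$ the VCO gain, and $\omega_e^{\rm free}$ the difference between the reference frequency and the free-running frequency of the VCO. The loop filter has state $x$ and transfer function $F(s)=(1+s\tau_2)/(s\tau_1)$, where $\tau_1,\tau_2>0$. The baseband model is
\begin{equation}\label{model}
\dot x=v(\theta),\qquad
\dot\theta=\omega_e^{\rm free}-\frac{\Kv}{\tau_1}\big(x+\tau_2v(\theta)\big).
\end{equation}
We call $v$ \emph{admissible} if
\begin{itemize}
\item $v$ is continuous, odd, $2\pi$-periodic and positive on $(0,\pi)$;
\item $v$ is analytic near $0$ and $\pi$, and $v'(0)>0>v'(\pi)$;
\item $[0,\pi]$ is a finite union of closed intervals, on each of which $v$ is the restriction of an analytic function.
\end{itemize}
The sine and the characteristics of \cite{Source} are admissible. Throughout, the PD characteristic is admissible, and we absorb its slope into $\Kv$, so that $v'(0)=1$. Put
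\[
\omega_n=\sqrt{\Kv/\tau_1},\qquad a=\tau_2\omega_n,\qquad z=(\omega_e^{\rm free}-\omega_n^2x)/\omega_n .
\]
Here $\omega_n$ is the natural frequency and $a/2$ is the damping factor. In the time $\omega_nt$ the model becomes
\begin{equation}\label{norm}
\dot\theta=z-av(\theta),\qquad \dot z=-v(\theta).
\end{equation}

\subsection{Local stability analysis}

The equilibria of \eqref{norm} are $(\theta,z)=(\pi m,0)$, $m\in\mathbb Z$, with characteristic polynomials $s^2+av'(\pi m)s+v'(\pi m)$. For even $m$ and $a>0$ they are asymptotically stable, so the hold-in range is infinite. For odd $m$ they are saddles for every real $a$. The latter fact will let us continue the lock-in frequency to negative damping.

\subsection{Global stability analysis}

We recall the standard argument (see \cite{LeonovK,Source}). The function
\[
V=\frac{z^2}{2}+\int_0^\theta v(\sigma)\,d\sigma
\]
has compact sublevel sets on the phase cylinder, and $\dot V=-av^2(\theta)$. The only whole trajectories in $\{v(\theta)=0\}$ are equilibria. By the invariance principle, for $a>0$ every trajectory tends to an equilibrium, so the pull-in range is infinite too.

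\section{The lock-in range of second-order PLLs with nonlinear PD characteristics}

\begin{definition}[\cite{Leonov2015,Source}]
A trajectory \emph{slips a cycle} if $\sup_{t>0}|\theta(t)-\theta(0)|\ge2\pi$. The \emph{lock-in range} is the largest interval $|\omega_e^{\rm free}|\in[0,\omega_l)$ inside the pull-in range such that no jump of $\omega_e^{\rm free}$ within it makes a loop at a stable equilibrium slip a cycle. If unstable initial equilibria are also allowed, one obtains the \emph{conservative lock-in range} $[0,\omega_l^c)$.
\end{definition}

Both frequencies are determined by a separatrix. Relations \eqref{lock} below are known for the sinusoidal and piecewise-linear loops, in the cases treated in \cite{Aleksandrov,Source}. Appendix~A proves the version that we need.

\begin{lemma}\label{lem:sep}
For every real $a$, the separatrix of \eqref{norm} that enters the saddle $(\pi,0)$ from the left is a graph $z=Z(\theta,a)$ over $[0,\pi)$. The function $Y(a)=Z(0,a)$ is analytic on $\mathbb R$, and $Y'>0$. For $a>0$ the graph extends over $[-\pi,\pi)$, the function $Y^c(a)=Z(-\pi,a)$ is analytic, and
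\begin{equation}\label{lock}
\omega_l=\tfrac12\,\omega_nY(a),\qquad \omega_l^c=\tfrac12\,\omega_nY^c(a).
\end{equation}
\end{lemma}

Next we specify what is meant by a formula.

\begin{definition}\label{def:da}
An analytic function of one or several variables is \emph{differentially algebraic} if the field generated by it and all its partial derivatives has finite transcendence degree over $\mathbb C$. In this case we also say that it \emph{has a closed formula}.
\end{definition}

For one variable this means that $P(a,f,f',\dots,f^{(m)})=0$ for some nonzero polynomial $P$ (see \cite{Rubel}). Examples are all elementary functions, the Lambert function, elliptic integrals, and the Airy, Bessel, hypergeometric and Painlev\'e functions with fixed parameters. The class is preserved by analytic continuation. It is also closed under arithmetic operations, composition, fixing some of the variables, taking antiderivatives of functions of one variable, and solving systems of equations with nonzero Jacobian. Indeed, in each case the chain rule puts all derivatives of the new function in a field generated by finitely many functions and by the derivatives of the old ones at new arguments, and substitution does not raise the transcendence degree. In particular, the formulae of \cite{Source} are closed in this sense.

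\begin{definition}
A germ of $v$ \emph{has a fold} if its analytic continuation along some path in $\mathbb C$ reaches a point $\theta_*$ where $v'(\theta_*)=0$ and $v(\theta_*)\ne0$.
\end{definition}

\begin{theorem}\label{th1}
Let $v$ be admissible and let its germ at $0$ have a fold. Then $Y$ satisfies no algebraic differential equation on any interval. Consequently, the lock-in frequency $\omega_l$ of model \eqref{model} has no closed formula on any open set of parameters. It has none even as a function of one of $\Kv,\tau_1,\tau_2$ with the other two fixed.
\end{theorem}

\begin{theorem}\label{th2}
Let $v$ be admissible and let its germ at $\pi$ have a fold. Then the conclusions of Theorem~\ref{th1} hold for $Y^c$ and the conservative lock-in frequency $\omega_l^c$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th1} and Theorem~\ref{th2}]
The proof is given in Appendix~B. An algebraic differential equation would persist under continuation to $a\to-\infty$ and around the point $a=\infty$. By making more and more turns around this point, we transfer the equation to an auxiliary function $w$, the value of a linearizing coordinate at a point of the separatrix. A fold forces $w$ to have poles at infinitely many resonances of the equilibrium. We then show that a function with the pole structure of $w$ satisfies no such equation.
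\end{proof}

\begin{corollary}
If $v$ is admissible and real-analytic, in particular if $v=\sin\theta$, then neither $\omega_l$ nor $\omega_l^c$ has a closed formula on any open set of parameters.
\end{corollary}

\begin{proof}
A maximum point of $v$ in $(0,\pi)$ is a fold for both germs.
\end{proof}

\begin{corollary}
Let $v$ be admissible and piecewise polynomial. If $\omega_l$ (respectively, $\omega_l^c$) has a closed formula on some open set, then $v$ is linear near $0$ (respectively, near $\pi$). If $v$ consists of two polynomial arcs per period, then both frequencies have closed formulae if and only if $v$ is piecewise linear.
\end{corollary}

\begin{proof}
Suppose that a polynomial of degree $d$ has $j$ distinct zeros and no fold. Counting the zeros of its derivative gives $d-1=d-j$, so $j=1$. If this zero is simple, then $d=1$. The converse for two arcs is contained in \cite[Theorems 1 and 2]{Source}.
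\end{proof}

The obstruction is inherited by type 1 loops.

\begin{theorem}\label{th3}
Let $v$ be admissible and real-analytic, and let the loop filter be the lead-lag filter $F(s)=(1+s\tau_2)/(1+s\tau_1)$, $\tau_1>\tau_2>0$. For this loop put $\alpha=(\Kv(\tau_1-\tau_2))^{-1/2}$ and $a=\Kv\tau_2\alpha$. Every point $(a_0,0)$ with $a_0>0$ has a neighbourhood $U$ such that $\omega_l$ has no closed formula on any open set of parameters $(\Kv,\tau_1,\tau_2)$ on which $(a,\alpha)\in U$.
\end{theorem}

\begin{proof}
See Appendix~C.
\end{proof}

\section{Conclusions}

For the sinusoidal type 2 loop, designers use Gardner's empirical rule for the pull-out frequency \cite{Gardner},
\[
\omega_{\rm po}=2\omega_l\approx1.8\,\omega_n\Big(1+\frac a2\Big),
\]
the approximation of \cite{Huque2013}, or the expansion found in \cite{Aleksandrov}, which in our notation reads
\[
Y(a)=2+\frac23\,a+\frac{5-6\ln2}{9}\,a^2+O(a^3).
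\]
By Theorem~\ref{th1}, no refinement of these expressions within the class of Definition~\ref{def:da} is exact on any interval of dampings. Replacing the sine by another admissible analytic characteristic does not help. Thus the exact solvability established in \cite{Huque2011,Source} is lost under every admissible analytic smoothing of the characteristic, however slight.

The theorems concern differentially algebraic formulae only. They do not exclude infinite series, general definite integrals depending on a parameter, or formulae in which the damping enters the argument of the gamma function or the index of a special function. They are also no obstacle to computing the lock-in range numerically from \eqref{lock}.

The closest results on differential transcendence that we know of are H\"older's theorem and the results of Klazar \cite{Klazar} and of Bostan, Di Vizio and Raschel \cite{BDR} on the Bell numbers and related sequences. Our function $w$ resembles their generating functions. Those proofs rest on difference equations, and we have no such equation for $w$, so Lemma~\ref{lem:poles} uses only poles and approximation estimates.

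Several other ideas in the proof have precedents. Passing from an equation shared by all iterates of a map to its linearizing function is in the spirit of Boshernitzan and Rubel \cite{BR}. The connection between divergent series and accumulating resonances of a node was studied for saddle-node unfoldings by Rousseau \cite{Rousseau}. Factorial upper bounds for slow manifolds are standard \cite{CRSS}.

\appendix

\section{Proof of Lemma~\ref{lem:sep}}

We use the Briot--Bouquet theorem with a parameter, which is the analytic invariant manifold theorem for a saddle (see, e.g., \cite{IY}):
\begin{quote}
(BB) Let $G(\vartheta,\zeta,\gamma)$ be holomorphic near $(0,\zeta_0,\gamma_0)$, with $G=0$ and $G_\zeta<0$ at this point. Then $\vartheta\,d\zeta/d\vartheta=G$ has a solution $\zeta(\vartheta,\gamma)$ that is holomorphic near $(0,\gamma_0)$ and satisfies $\zeta(0,\gamma_0)=\zeta_0$.
\end{quote}
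Orbits of \eqref{norm} satisfy
\begin{equation}\label{orbit}
\frac{dZ}{d\theta}=-\frac{v}{Z-av}.
\end{equation}
Put $\vartheta=\pi-\theta$, $v=\vartheta v_1(\vartheta)$ and $Z=\vartheta\zeta$. Then $G=-\zeta+v_1/(\zeta-av_1)$. We apply (BB) at the positive root $\zeta_0$ of $\zeta(\zeta-av_1(0))=v_1(0)$. This gives the separatrix near the saddle, analytic in $a$, with $Z>0$ and $y:=Z-av>0$. Also $\partial_aZ>0$ there, since $d\zeta_0/da>0$.

Continue the solution to the left. The relation $(y^2/2)'=-av'y-v$ shows that $y$ stays bounded and cannot reach zero in $(0,\pi)$. The function $Z$ grows as $\theta$ decreases, so $y(0)=Z(0)>0$. Thus \eqref{orbit} is regular along the solution, and $Y$ is analytic. The variational equation
\[
(\partial_aZ)'=\frac{v}{y^2}\,\partial_aZ-\frac{v^2}{y^2}
\]
preserves the positivity of $\partial_aZ$ as $\theta$ decreases. Hence $Y'>0$.

Let $a>0$. The function $V$ increases backwards along the separatrix, and $\int_0^\theta v\le V(\pi,0)$. Therefore $Z$ stays away from zero on $[-\pi,0]$, where $y\ge Z$. So $Y^c$ is analytic, and $0<Y^c<Y$ by \eqref{orbit}.

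The domain
\[
\mathcal D=\{|\theta|<\pi,\ -Z(-\theta,a)<z<Z(\theta,a)\}
\]
is bounded by two separatrices and by two vertical segments on which the field points inwards. Its trajectories stay in it and tend to the origin. A trajectory that starts above the upper separatrix crosses $\theta=\pi$ with $z>0$. It then enters $\mathcal D+(2\pi,0)$ or lies on or above the next separatrix, so its limit has $\theta\ge2\pi$.

A frequency jump $\Delta$ moves the state from $(\pi m,0)$ to $(\pi m,\Delta/\omega_n)$. By the above and by symmetry, the threshold value of $|\Delta|/\omega_n$ for slipping is $Y$ for even $m$ and $Y^c$ for odd $m$. Jumps within $(-\omega,\omega)$ have all sizes below $2\omega$, which gives \eqref{lock}. \qed

\section{Proof of Theorem~\ref{th1} and Theorem~\ref{th2}}

The substitution $Z=-a\xi$, $\eps=a^{-2}$ turns \eqref{orbit} into
\begin{equation}\label{E}
\frac{d\xi}{d\theta}=-\frac{\eps v(\theta)}{\xi+v(\theta)}.
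\end{equation}
Both theorems will follow from one local statement.

\begin{proposition}\label{prop}
Let $v=\theta+O(\theta^3)$ be an odd holomorphic germ, let $\ell>0$, and let $\delta>0$ be small enough, depending on $v$ and $\ell$ only. Let $\xi_0(\eps)=\eps(\ell-\delta)+O(\eps^2)$ be holomorphic at $0$. For small $\eps\neq0$ with $|\arg\eps|<7\pi/8$, the solution of \eqref{E} with $\xi(\delta)=\xi_0(\eps)$ exists on $[0,\delta]$. If $v$ has a fold, then $X(\eps)=\xi(0)$ is not differentially algebraic.
\end{proposition}

We first prove two lemmas. The letters $C$ and $c$ denote positive constants that may change from line to line.

\begin{lemma}\label{lem:div}
If the germ $v$ has a fold, then the equation
\begin{equation}\label{slow}
v'y=\eps v+yy'
\end{equation}
has no solution $y(\theta,\eps)$ that is holomorphic near $(0,0)$ and vanishes for $\eps=0$.
\end{lemma}

\begin{proof}
Suppose that $y=\sum_{k\ge1}y_k(\theta)\eps^k$ is such a solution. Then $|y_k|\le C^k$ on a disc about $0$, and
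\begin{equation}\label{rec}
y_1=\frac v{v'},\qquad y_k=\frac1{2v'}\Big(\sum_{j=1}^{k-1}y_jy_{k-j}\Big)'.
\end{equation}
So the $y_k$ continue meromorphically together with $v$.

Near the fold, $v'\sim b(\theta-\theta_*)^m$ with $b\ne0$ and $m\ge1$. By induction, $y_k\sim c_k(\theta-\theta_*)^{-d_k}$, where $d_k=(2m+1)k-m-1$ and
\[
c_1=\frac{v(\theta_*)}b\neq0,\qquad c_k=-\frac{d_k-m-1}{2b}\sum_{j=1}^{k-1}c_jc_{k-j}.
\]
There is no cancellation in this sum, because $c_k$ is a positive multiple of $c_1^k(-b)^{1-k}$. Since $d_k-m-1\ge2(k-1)$ for $k\ge2$, we obtain
\begin{equation}\label{lower}
|c_k|\ge(k-1)!\,|c_1|^k|b|^{1-k}.
\end{equation}

For an upper bound, take a closed disc of radius $2h$ on which a branch of $v$ is holomorphic and $v'\ne0$. Fix $N$. For $k\le N$ let $s_k$ be the maximum of $|y_k|$ on the concentric disc of radius $(2-k/N)h$. Cauchy's estimate and \eqref{rec} give $s_k\le CN\sum_js_js_{k-j}$. Comparison with the Catalan numbers yields $s_N\le(CN)^N$.

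On the Riemann surface of $v$, choose a relatively compact domain that contains a small closed disc about $0$ and a small circle about $\theta_*$, and whose closure avoids the zeros of $v'$. We have $|y_k|\le(Ck)^k$ in the domain and $|y_k|\le C^k$ in the disc. By the two-constants theorem, $|y_k|\le C^kk^{(1-c)k}$ on the circle. Cauchy's formula then gives $|c_k|\le C^kk^{(1-c)k}$, contrary to \eqref{lower}.
\end{proof}

Let $\mathcal K$ be the field of germs of functions of $\lambda$ that are meromorphic at $\lambda=\infty$. Put
\[
\Sigma=\{|\lambda|>R,\ |\arg\lambda|<5\pi/6\},\qquad R_n=R+2n,\qquad e_n=B^{n+1}/n!,
\]
where $R\ge2$ and $B$ are constants.

\begin{lemma}\label{lem:poles}
Let $w$ be meromorphic in $\Sigma$, with infinitely many poles, all simple and located at integers. Suppose that there are functions $f_n$, $n\ge0$, such that
\begin{itemize}
\item[(a)] $f_n$ is holomorphic for $|\lambda|>R_n$ and $|f_n|\le e_n$ there;
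\item[(b)] $|w-\sum_{n\le N}f_n|\le e_N$ whenever $\lambda\in\Sigma$, $|\lambda|>R_N$ and $\dist(\lambda,\mathbb Z)>1/8$.
\end{itemize}
Then $w$ satisfies no algebraic differential equation with coefficients in $\mathcal K$.
\end{lemma}

\begin{proof}
Let $Q$ be a differential polynomial with coefficients holomorphic at $\infty$, and let $G=Q[w]$. Denote by $\Sigma'$ the set of large $\lambda$ with $|\arg\lambda|\le3\pi/4$ and $\dist(\lambda,\mathbb Z)\ge1/4$. We first show that
\begin{equation}\label{qa}
\text{either}\quad G\equiv0,\quad\text{or}\quad G\sim g\lambda^{-d}\ \text{ in }\Sigma'\ \text{ for some }g\ne0,\ d\ge0.
\end{equation}

Put $F_N=\sum_{n\le N}f_n$, $g_0=Q[F_0]$ and $g_n=Q[F_n]-Q[F_{n-1}]$. The $F_N$ are uniformly bounded. By Cauchy's estimates, after enlarging $R$ and $B$, the functions $g_n$ satisfy (a), and $G$ and $g_n$ satisfy (b) on $\Sigma'$. Write $g_n=\sum_{k\ge0}g_{nk}\lambda^{-k}$. Then $|g_{nk}|\le e_nR_n^k$, so the sums $\gamma_k=\sum_ng_{nk}$ converge.

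Given a large $\lambda\in\Sigma'$, put $x_n=R_n/|\lambda|$ and choose $N$ with $1/4\le x_N\le1/2$. Let $K\ge0$. For $n\le N$, the terms of $g_n$ with $k\ge K$ sum to at most $2e_nx_n^K$. For $n>N$, the terms with $k<K$ sum to at most $2e_n(4x_n)^K$. The error in (b) is at most $e_N(4x_N)^K$. Therefore, for every $s>0$,
\begin{equation}\label{asym}
\Big|G-\sum_{k<K}\gamma_k\lambda^{-k}\Big|\le3\sum_ne_n(4x_n)^K\le\frac{3\,K!}{(s|\lambda|)^K}\sum_ne_n\exp(4sR_n),
\end{equation}
and the last series converges.

If some $\gamma_k\ne0$, this gives the second case of \eqref{qa}. If all $\gamma_k$ vanish, multiply \eqref{asym} by $(s|\lambda|/2)^K/K!$ and sum over $K$. We get $G=O(\exp(-s|\lambda|/2))$ in $\Sigma'$ for every $s$. The poles of $G$ have order at most some $M$. So $G\sin^M\pi\lambda$ is holomorphic, and by the maximum principle it is $O(\exp(-|\lambda|))$ in the whole sector $|\arg\lambda|\le3\pi/4$. A function with this decay in a sector of opening greater than $\pi$ vanishes identically, by the Phragm\'en--Lindel\"of principle. This proves \eqref{qa}.

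Now suppose that $Q[w]=0$, where $Q\ne0$ has the least possible order $m$ and then the least degree in $w^{(m)}$. Put $Q_j=\partial Q/\partial w^{(j)}$. By minimality $Q_m[w]\not\equiv0$, so $Q_m[w]\sim g\lambda^{-d}$ with $g\ne0$.

Let $n$ be a large pole and $b\ne0$ its residue. Integrating (b) with $N=\lfloor n/3\rfloor$ over the circle $|\lambda-n|=1/2$ shows that $b$ tends to zero faster than any power of $1/n$. The function $h=w-b/(\lambda-n)$ is holomorphic for $|\lambda-n|<1$. On the circle, uniformly in $n$,
\[
0=Q[w]=Q[h]+b\sum_{j=0}^mQ_j[h]\frac{(-1)^jj!}{(\lambda-n)^{j+1}}+O(|b|^2).
\]
Multiply by $(\lambda-n)^m$ and integrate over the circle. Of the explicit terms only the one with $j=m$ contributes, so $Q_m[h](n)=O(|b|)$. On the other hand, $Q_m[h](n)$ is the mean over the circle of $Q_m[h]=Q_m[w]+O(|b|)$. It therefore equals $gn^{-d}(1+o(1))+O(|b|)$. This is a contradiction for large $n$.
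\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
\textbf{Step 1: the branches of $X$.} This step does not use the fold. For real $\beta$, let $\Gamma_\beta$ be the path that starts at $\delta$, follows the circle $|\theta|=\delta$ through the angle $\beta$, and then goes radially to $0$. We regard $\eps$ as a point of the Riemann surface of the logarithm. Let $\beta$ range over a bounded set, let $|\arg\eps-\beta|<7\pi/8$, and let $\eps\to0$.

Put $\xi=\eps\zeta$. Then \eqref{E} reads
\[
(\zeta+\theta)'=\frac{\eps\zeta}{v+\eps\zeta}.
\]
On the radial part of the path, $|\theta+\eps\ell|\ge\cos(7\pi/16)\,(|\theta|+\ell|\eps|)$. The same holds on the circle for small $\eps$. As long as $|\zeta-\ell|\le2\delta$, the denominator differs from $\theta+\eps\ell$ by at most $C\delta^2|\theta|+2\delta|\eps|$. For small $\delta$ this gives the first of the estimates
\begin{equation}\label{path}
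|\xi+v|\ge c(|\theta|+|\eps|),\qquad \zeta=\ell-\theta+O(|\eps\ln|\eps||),
\end{equation}
and integration gives the second. The second keeps $|\zeta-\ell|<2\delta$, so the solution exists and satisfies \eqref{path} on all of $\Gamma_\beta$.

Its value at $0$ is holomorphic in $\eps$ and locally constant in $\beta$. Hence $X$ continues analytically to each sector $|\arg\eps|<L$, $0<|\eps|<\eps_L$, and it can be computed along any $\Gamma_\beta$ with $|\arg\eps-\beta|<7\pi/8$.

By \eqref{path}, the difference $(\xi+v)^{-1}-(\theta+\eps\ell)^{-1}$ is bounded by
\[
C+\frac{C|\eps^2\ln|\eps||}{(|\theta|+|\eps|)^2},
\]
and the integral of the second term tends to zero. The difference converges pointwise to $1/v-1/\theta$, which is holomorphic in the disc. Thus
\begin{equation}\label{time}
\int_{\Gamma_\beta}\frac{d\theta}{\xi+v}=\ln\eps+T_0+o(1),
\end{equation}
where $T_0$ is the same on all sheets.

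\medskip\noindent\textbf{Step 2: a normal form.} Introduce $\mu$ by $\eps=\mu/(1+\mu)^2$, and put $\lambda=1/\mu$. This is the ratio of the eigenvalues at the singular point $\theta=\xi=0$.

Apply (BB) to $\xi/\theta$ at $\eps=0$. We get a solution $\xi^s=-\eps\theta+O(\eps^2)$ of \eqref{E} that is holomorphic near $(\theta,\eps)=(0,0)$ and vanishes at $\theta=0$. Its slope there is $-\mu/(1+\mu)$. Put
\[
\eta=\xi-\xi^s,\qquad p=v+\xi^s,\qquad q=(1+\mu)^2p/v=1+O(\mu).
\]
Then $d\eta/d\theta=\eps v\eta/(p(p+\eta))$. So the solutions of \eqref{E} are orbits of
\[
\dot\theta=q(p+\eta),\qquad\dot\eta=\mu\eta .
\]
Since $qp=\theta+O(\theta^2)$, the function
\[
u(\theta,\mu)=\theta\exp\int_0^\theta\Big(\frac1{qp}-\frac1\sigma\Big)d\sigma
\]
is a holomorphic coordinate with $qp\,u_\theta=u$. With $r=\eta/\mu$ and $A(u,\mu)=qu_\theta$ the system becomes
\begin{equation}\label{nf}
\dot u=u+\mu rA(u,\mu),\qquad \dot r=\mu r .
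\end{equation}
Here $A(0,\mu)=1+\mu$, and $A(u,0)$ is even because $v$ is odd.

We use the norm $\|\sum_j\gamma_ju^j\|=\sum_j|\gamma_j|\varrho^j$, with $\varrho$ so small that $\|A\|$ is bounded for small $\mu$. We take $\delta$ so small that $|u|<\varrho/2$ for $|\theta|\le\delta$. The initial point has coordinates $u_0(\mu)$ and $r_0(\mu)$, which are holomorphic at $0$, with $u_0(0)\ne0$ and $r_0(0)=\ell$. By \eqref{path}, $r=\ell+o(1)$ along $\Gamma_\beta$. At the end of the path, $u=0$ and $r=X/\mu$.

\medskip\noindent\textbf{Step 3: the function $w$.} As in Poincar\'e's linearization, we seek $W=\sum_{n\ge0}W_n(u,\mu)r^n$ with $W_0=u$ and $\dot W=W$ along \eqref{nf}. This means $(\lambda u\partial_u-\lambda+n)W_n=-A\,\partial_uW_{n-1}$. In terms of $M_n=\partial_uW_n$ it is equivalent to
\begin{equation}\label{M}
M_0=1,\qquad(\lambda u\partial_u+n)M_n=-\partial_u(AM_{n-1}),\qquad W_n(0)=\frac{(1+\mu)M_{n-1}(0)}{\lambda-n}.
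\end{equation}
The operator $(\lambda u\partial_u+n)^{-1}\partial_u$ maps $u^{j+1}$ to $(j+1)u^j/(\lambda j+n)$. If $\lambda\in\Sigma$ or $|\lambda|>R_n$, then $|\lambda j+n|\ge|\lambda|j/2$. So its norm is at most $4\varrho^{-1}\max(1/n,1/|\lambda|)$. For such $\lambda$ the function $M_n$ is holomorphic in $\lambda$, and
\begin{equation}\label{bound}
\|M_n\|\le B_0^n\sigma_n,\qquad\|W_n\|\le B_0^n\sigma_{n-1}\Big(1+\frac1{|\lambda-n|}\Big),\qquad\sigma_n=\prod_{j=1}^n\max\Big(\frac1j,\frac1{|\lambda|}\Big).
\end{equation}
The constant $B_0$ does not depend on $R$ once $R$ is large. Take $R>8B_0\ell$. Then the series $W$ converges for $|u|<\varrho$, $|r|\le4\ell$ and $\lambda\in\Sigma\setminus\mathbb Z$. Define
\[
w(\lambda)=W(u_0,r_0)=\sum_{n\ge0}f_n,\qquad f_n=W_n(u_0)r_0^n .
\]
The function $w$ is meromorphic in $\Sigma$. Its only possible poles are simple poles at the integers $n$, with residues $(1+\mu)M_{n-1}(0)r_0^n$ evaluated at $\lambda=n$. For $N\le|\lambda|$ we have $\sigma_N=1/N!$ and $\sigma_{N+j}\le\sigma_j/N!$. Hence \eqref{bound} implies conditions (a) and (b) of Lemma~\ref{lem:poles}.

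\medskip\noindent\textbf{Step 4: $w$ has infinitely many poles.} Suppose not. Then, by \eqref{M}, there is an integer $n_0$ such that all $W_n$ are holomorphic near every real $\lambda>n_0$. The equation $W(u,\lambda\eta)=0$ has a unique formal solution $u=\varphi=\sum_{n\ge1}\varphi_n(\mu)\eta^n$. Its coefficients are polynomials in $\lambda$ and in the Taylor coefficients of the $W_n$, so they too are holomorphic near every real $\lambda>n_0$.

Since $\dot W=W$, this formal curve is invariant:
\begin{equation}\label{weak}
\mu\eta\,\partial_\eta\varphi=\varphi+\eta A(\varphi,\mu).
\end{equation}
In other words, $(n\mu-1)\varphi_n$ is the coefficient of $\eta^{n-1}$ in $A(\varphi,\mu)$. This recursion continues all $\varphi_n$ meromorphically to one disc about $\mu=0$, with poles at most at the points $1/j$, $j\in\mathbb N$. Enlarging $n_0$, we conclude that all $\varphi_n$ are holomorphic for $|\mu|\le\mu_1=1/(n_0+\frac12)$.

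On the circle $|\mu|=\mu_1$ we have $|n\mu-1|\ge\mu_1/2$ for all $n$. There $\varphi$ is majorized by the convergent solution of $\bar\varphi=C\eta/(1-\bar\varphi/\varrho)$, so $|\varphi_n|\le C^n$. By the maximum principle the same bound holds inside the circle. Thus $\varphi$ is holomorphic near $(\eta,\mu)=(0,0)$.

As $\varphi_1(0)=-1$, the invariant curve can be written as $\eta=\eta(\theta,\mu)$. On it the function $y=p+\eta=\xi+v$ is holomorphic and satisfies $y\xi'=-\eps v$, which is \eqref{slow}. For $\mu=0$, equation \eqref{weak} says that $\dot u=0$ on the curve, that is, $y=0$. This contradicts Lemma~\ref{lem:div}.

So Lemma~\ref{lem:poles} applies, and \emph{$w$ satisfies no algebraic differential equation over $\mathcal K$}.

\medskip\noindent\textbf{Step 5: the branches of $X$ in terms of $w$.} Let $S$ be the sector $|\arg\mu-\pi/2|<\pi/4$, $0<|\mu|<\mu_2$, with $\mu_2$ small. By \eqref{M},
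\[
W(0,r)=\mu r\,\Xi(r,\mu),\qquad\Xi=(1+\mu)\sum_{n\ge1}\frac{M_{n-1}(0)}{1-n\mu}\,r^{n-1}.
\]
Let $\mu\to0$ in $S$. Then $M_1\to-\partial_uA(0,0)=0$, and hence $M_n\to0$ for all $n\ge1$. Also $|1-n\mu|\ge1/\sqrt2$. By \eqref{bound}, $w\to u_0(0)$ and $\Xi\to1$ uniformly for $|r|\le4\ell$.

For an integer $k\ge1$ let $r_k(\mu)$ be the branch of $X/\mu$ computed along $\Gamma_{\pi/2+2\pi k}$. It is defined for $\mu\in S$ small enough, depending on $k$, and it tends to $\ell$. By \eqref{path} and \eqref{time}, the complex time that system \eqref{nf} spends on this path is
\[
T=\int\frac{d\theta}{q(\xi+v)}=\ln\mu+2\pi ik+T_0+o(1),
\]
with the principal value of $\ln\mu$. We have $r_k=r_0e^{\mu T}$ and $\mu r_k\Xi(r_k,\mu)=we^T$. Dividing and taking logarithms, we get for small $\mu$
\[
(1-\mu)T=\ln\mu+2\pi ik+\ln(r_0/w)+\ln\Xi(r_k,\mu).
\]
Here $\ln\Xi\to0$ and $\ln(r_0/w)\to T_0$, so these branches do not depend on $k$. It follows that
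\begin{equation}\label{branches}
r_k\,\Xi(r_k,\mu)^{-\nu}=H\rho^k,\qquad\text{where}\quad\nu=\frac\mu{1-\mu},\quad\rho=e^{2\pi i\nu},\quad H=r_0\Big(\frac{\mu r_0}w\Big)^\nu .
\end{equation}

As $\mu\to0$ in $S$, $H\to\ell$ and $r\,\Xi^{-\nu}\to r$ uniformly. Decrease $\mu_2$ if necessary, independently of $k$. By Rouch\'e's theorem, for $|h|\le2\ell$ the equation $r\,\Xi^{-\nu}=h$ then has exactly one root $r=\Psi(h,\mu)$ in $|r|<3\ell$. This root is holomorphic, and $\Psi=\Xi(0,\mu)^\nu h+O(h^2)$ uniformly in $S$.

In $S$ we have $\im\nu>0$, so $|\rho|<1$. Therefore the formula
\[
r_k=\Psi(H\rho^k,\mu)
\]
continues all the branches $r_k$ to the same sector $S$.

\medskip\noindent\textbf{Step 6: the limit $k\to\infty$.} Suppose that $X$ is differentially algebraic. Then so is $X/\mu$ as a function of $\mu$. By analytic continuation, all $r_k$ satisfy one nontrivial polynomial equation $P(\mu,r,r',\dots,r^{(m)})=0$ in $S$. Let $P_d$ be the nonzero homogeneous part of $P$ of the lowest degree $d$ in $r,\dots,r^{(m)}$.

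Put $\tilde H=\Xi(0,\mu)^\nu H$ and $D_k=\partial_\mu+k\rho'/\rho$. On a small closed disc in $S$ we have $|\rho|\le\rho_0<1$ and $r_k=\rho^k(\tilde H+O(\rho_0^k))$. By Cauchy's estimates, at its interior points
\[
\partial_\mu^jr_k=\rho^k\big(D_k^j\tilde H+O(k^j\rho_0^k)\big).
\]
Substituting in $P$ and dividing by $\rho^{kd}$, we find
\[
P_d(\mu,\tilde H,D_k\tilde H,\dots,D_k^m\tilde H)\to0\qquad(k\to\infty).
\]
For fixed $\mu$ the left-hand side is a polynomial in $k$, so it vanishes identically. Setting $k=0$ shows that $\tilde H$ is differentially algebraic. (The case $d=0$ is impossible, since it would give $P_0\equiv0$.)

Finally, $\Xi(0,\mu)=(1+\mu)/(1-\mu)$ and $r_0$ belong to $\mathcal K$, and by \eqref{branches}
\[
w=\mu r_0\,\Xi(0,\mu)\exp\big((\lambda-1)\ln(r_0/\tilde H)\big).
\]
Adjoining $\tilde H$ and its derivatives, then $\ln(r_0/\tilde H)$, and then $w$ gives a differential field of finite transcendence degree over $\mathcal K$. So $w$ satisfies an algebraic differential equation over $\mathcal K$, contrary to Step~4.
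\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
Apply (BB) to $\xi/(\pi-\theta)$ at $\eps=0$. This gives a solution of \eqref{E} through the saddle that is holomorphic at $\eps=0$. It continues to $\theta=\delta$, since $v\ne0$ on $[\delta,\pi)$, and
\begin{equation}\label{outer}
\xi=\eps(\pi-\theta)+O(\eps^2).
\end{equation}
For large negative $a$, the orbit $z=-a\xi$ has $\dot\theta>0$, so it is the separatrix of Lemma~\ref{lem:sep}. Hence
\begin{equation}\label{YX}
Y(a)=-aX(a^{-2}),
\end{equation}
where $X$ is the function of Proposition~\ref{prop} with $\ell=\pi$.

Since $Y$ is analytic on $\mathbb R$, an algebraic differential equation valid on one interval would hold for all real $a$. By \eqref{YX} this contradicts Proposition~\ref{prop}. The statements about $\omega_l$ follow from \eqref{lock}, because each of $\Kv,\tau_1,\tau_2$ is a rational function of $a$ when the other two are fixed.
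\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
We continue $Y^c$ through the upper half-plane. Relation \eqref{YX} does not use the fold. Together with Step~1, it shows that $Y$ is holomorphic and $Y\sim-\pi/a$ for large $a$ with $|\arg(-a)|<7\pi/16$. Therefore $\re Y'>0$ for large $a$ with $|\arg(-a)|<\pi/5$. Also $Y'>0$ on $\mathbb R$. So there is a domain
\[
\mathcal N=\{0<\im a<h(\re a)\},
\]
with $h$ positive and continuous, in which $Y$ is holomorphic and $\im Y>0$. It can be chosen to contain all large $a$ with $7\pi/8<\arg a<\pi$.

For $a\in\mathcal N$, solve \eqref{orbit} from $Z(0)=Y(a)$ leftwards along $[-\pi,0]$. There $v\le0$, so
\[
\im(Z-av)\ge\im Z,\qquad\frac{d}{d\theta}\im Z=\frac{v\,\im(Z-av)}{|Z-av|^2}.
\]
Thus $\im Z\ge\im Y(a)>0$ throughout, and the equation stays regular. The value $Z(-\pi)$ is holomorphic in $\mathcal N$. Near the positive axis it is the continuation of $Y^c$, and we keep this notation for it.

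Let $7\pi/8<\arg a<15\pi/16$ and let $|a|$ be large. Then $\pi/8<\arg\eps<\pi/4$. By Step~1, the paths $\Gamma_0$ and $\Gamma_\pi$ give the same value $X(\eps)$. Hence our solution at $\theta=-\delta$ equals the continuation of \eqref{outer} along the upper half of the circle $|\theta|=\delta$. On this half-circle and on $(-\pi,-\delta]$ we have $v\ne0$. So at every fixed $\theta\in(-\pi,-\delta]$ the solution extends holomorphically to $\eps=0$, and \eqref{outer} still holds.

Put $\kappa=v'(\pi)<0$, $\vartheta=\theta+\pi$ and $(\tilde v,\tilde\xi,\tilde\eps)=(v,\xi,\eps)/\kappa$. Equation \eqref{E} keeps its form. The germ $\tilde v=\vartheta+O(\vartheta^3)$ is odd and has a fold. Moreover, $\tilde\xi=\tilde\eps(2\pi-\vartheta)+O(\tilde\eps^2)$ and $-7\pi/8<\arg\tilde\eps<-3\pi/4$. Consequently
\[
Y^c(a)=-a\kappa\,\tilde X(a^{-2}/\kappa),
\]
where $\tilde X$ is the function of Proposition~\ref{prop} for $\tilde v$ and $\ell=2\pi$. Since $\mathcal N$ is connected, we conclude as in Theorem~\ref{th1}.
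\end{proof}

\section{Proof of Theorem~\ref{th3}}

Put $\omega_0=1/(\alpha\tau_1)$ and $\Omega=\omega_e^{\rm free}/\omega_0$. In the time $\omega_0t$ and with a rescaled filter state $\chi$, the loop is described by
\[
\dot\chi=v(\theta)-\alpha\chi,\qquad\dot\theta=\Omega-\chi-av(\theta).
\]
For $\alpha=0$ this is \eqref{norm} with $z=\Omega-\chi$. Let $|\Omega|\le Y(a_0)$ and let $(a,\alpha)$ lie in a small disc $U$ about $(a_0,0)$. The equilibria are given by $\chi=\chi_e=\Omega/(1+a\alpha)$ and $v(\theta)=\alpha\chi_e$. In each period there is one saddle and one stable equilibrium. For $\alpha>0$ the phase of the latter increases with $\Omega$.

We first check global stability for $\alpha>0$, using the Bakaev--Guzh construction (see \cite{LeonovK}). Put $\tilde\chi=\chi-\chi_e$ and $\tilde v=v-\alpha\chi_e$. Choose $\gamma=O(\alpha)$ so that $\tilde v+\gamma|\tilde v|$ has zero mean. The function $\tilde\chi^2/2+\int_0^\theta(\tilde v+\gamma|\tilde v|)$ is periodic in $\theta$, and its derivative along trajectories is
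\[
-\alpha\tilde\chi^2-a\tilde v^2-\gamma|\tilde v|(\tilde\chi+a\tilde v).
\]
This is negative off the equilibria if $\gamma^2<4\alpha a(1-|\gamma|)$, which holds for small $\alpha>0$. So all the frequencies under consideration lie in the pull-in range.

The separatrices depend analytically on the parameters, and the domain $\mathcal D$ of Appendix~A persists, with its vertical sides through the saddles. Consider a jump from $\Omega_1$ to $\Omega_2$. Let $D(\Omega_1,\Omega_2)$ be the signed distance in $z$ from the old stable equilibrium up to the new upper separatrix. It is analytic in $(\Omega_1,\Omega_2,a,\alpha)$ and equals $Y(a)+\Omega_1-\Omega_2$ at $\alpha=0$. Hence it increases in $\Omega_1$ and decreases in $\Omega_2$ if $U$ is small.

If $D(\Omega_1,\Omega_2)>0$ and $D(-\Omega_1,-\Omega_2)>0$, the trajectory stays in $\mathcal D$ and does not slip. If $D(\Omega_1,\Omega_2)<0$, then $\Omega_2>\Omega_1$, and the trajectory tends to the next stable equilibrium or to an equilibrium beyond it, so it slips. Therefore $\omega_l=\omega_0L(a,\alpha)$, where $L$ is the root of $D(-L,L)=0$. By the implicit function theorem, $L$ is analytic in $U$ and $L(a,0)=Y(a)/2$.

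The parameters $\Kv,\tau_1,\tau_2$ are rational functions of $\omega_0,a,\alpha$. A closed formula for $\omega_l$ would make $L$ differentially algebraic on an open subset of $U$, and hence on all of $U$. Its restriction $L(a,0)$ would then be differentially algebraic, contrary to Theorem~\ref{th1}. \qed

\end{document}
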